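# Sharp Generalization Bounds for Graph Convolutional Neural Networks Trained by SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma and Zhang (2019) proved that a single-layer graph convolutional neural network (GCNN), trained on $m$ nodes by $T$ steps of stochastic gradient descent (SGD) with step size $\eta$, has generalization gap at most of order $(1+c\eta\lambda^2)^T/\sqrt m$. Here $\lambda$ is the largest absolute eigenvalue of the graph filter. We improve this to $\lambda\sqrt{\eta T/m}$ for every step size, without assuming smoothness, convexity or bounded weights. The result follows from a finer bound involving the log-determinant of the covariance of the filtered features, which also holds in the transductive setting. We then determine the worst-case expected gap up to an absolute constant, jointly in $\lambda$, $\eta$, $T$, $m$ and the feature dimension. Even a monotone activation of bounded curvature attains the dimension-free rate up to the square root of a logarithm, once training passes a logarithmic threshold. In particular, a filter can generalize while its largest eigenvalue grows with the graph.

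## 1 Introduction

GCNNs [16] are a standard tool for predicting the labels of a graph's nodes from a small labeled subset. A GCNN mixes neighboring features through a graph filter and applies a learned nonlinear map to the result. A basic question is how the filter and the length of training affect the gap between training and test error.

Two approaches dominate the study of this question. The first is *algorithmic stability*, which Verma and Zhang [28] brought to GCNNs. One compares SGD runs on datasets that differ in one point. Since the loss is not convex, each step can multiply the distance between the runs, and the bound is exponential in $T$. The second is *uniform convergence over a norm ball*. SGD moves the weights by $O(\eta T\lambda)$, so the standard Rademacher bound [3] gives a gap of order $\eta T\lambda^2/\sqrt m$. For the model of [28] with arbitrary step size and dimension, this is the best earlier guarantee for long training runs that we know. It becomes vacuous at $\eta T\lambda^2\approx\sqrt m$.

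In this paper we show that the correct order is $\sqrt{\eta T\lambda^2/m}$, so that *overfitting by a constant amount requires $\eta T\lambda^2$ of order $m$, and can occur at that point*. The main observation is that SGD spends a total step length on each sample that does not depend on the data. This confines the weights to an ellipsoid shaped by the filtered features, however unstable the trajectory is. The ellipsoid has few long axes, and a long axis costs only a logarithm when the loss is bounded.

**Our contributions are the following.**

- We prove a high-probability log-determinant bound for single-layer GCNNs with a bounded Lipschitz loss and any Lipschitz activation, including ReLU (Theorem 1).
- We find the exact order of the worst-case expected gap (Theorem 2), and show that bounded curvature can gain very little in long runs (Theorem 3).
- We show that uniform stability cannot yield these results, and we obtain new guarantees for unnormalized and random walk filters.

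Section 2 discusses earlier work. Section 3 states and proves the bounds, Section 4 applies them to common filters, and Section 5 lists open problems. Two auxiliary lemmas are proved in the Appendix.

## 2 Related Work

**Stability Bounds on GCNNs**: The analysis of [28] has been extended to $\ell_p$-regularized training [19], to spectral convolutions [24] and to deep networks [29, 31]. The recent bound of Yang et al. [29] reduces to that of [28] for one layer, and so remains exponential in $T$. These works build on Bousquet and Elisseeff [4] and Hardt et al. [15]. Sharper conversions from stability to generalization [13] still require a small stability constant. Limits of stability analysis for general non-convex SGD are studied in [30].

**Capacity Bounds on GCNNs**: Rademacher and Gaussian complexity bounds [12, 20, 21] cover deeper models but take bounds on the weight norms as given. The lower bound of Lv [20] concerns the complexity of such a class, whereas ours concern the model that SGD returns. The role of the filtered features is emphasized in [12, 21]. Tang and Liu [26] analyze transductive SGD with steps $1/(t+t_0)$, Hölder-smooth activations and bounded weights. Their best rate is $\sqrt{\log T}\,\log(1/\delta)/\sqrt m$, with a constant that depends on the parameter dimension. For one layer and that schedule, Theorem 1 gives order $\sqrt{(\log T+\log(1/\delta))/m}$, with neither assumption and no dependence on the input dimension.

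**Generalization Bounds on Gradient Methods**: For *convex* losses of linear predictors, Lin et al. [18] and Amir et al. [2] localize the iterates in a ball and apply uniform convergence. The closest non-convex result is due to Chen et al. [7]. For smooth losses at time $t$, they give order $\sqrt{t/m}$ for *full-batch gradient flow* and order $t/\sqrt m$ for its stochastic version. The full-batch rate uses the monotone decrease of the training loss, which SGD lacks. For our model we obtain the square-root rate without any descent property.

**Techniques We Borrow**: Symmetrization for data-dependent classes appears in [14, 25]. Splitting an ellipsoid into long and short axes is standard in kernel theory [23]. The random determinant identity in Lemma 3 is classical [27]. Our lower bounds adapt the fingerprinting lemma of differential privacy [5, 11]. One of them also stores data in the iterate, as in [17], to make SGD imitate another algorithm, as in [1].

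## 3 Sharp Generalization Guarantees for GCNNs

### 3.1 Graph Convolution Neural Networks

**Notations**: The graph has $N$ nodes, adjacency matrix $A$, degree matrix $D_G$ and Laplacian $L$. A filter is a matrix $g(L)\in\mathbb R^{N\times N}$, and $\lambda$ is its largest singular value. The features $x_v\in\mathbb R^D$ are the rows of $X$. Logarithms are natural, $x_+=\max\{x,0\}$, and $c,C$ denote positive absolute constants.

**Single Layer GCNN**: With weights $\Theta\in\mathbb R^{D\times K}$, the network outputs $\sigma(g(L)X\Theta)$. At node $v$ this is
$$\sigma(\Theta^\top a_v),\qquad a_v=\sum_u g(L)_{vu}\,x_u .$$
The model of [28] has $K=1$. A sample is a pair $z=(a,y)$ of a filtered feature and a label. Its loss is $\phi_y(\Theta^\top a)$, where $\phi_y(\cdot)=\ell(\sigma(\cdot),y)$.

**Standing Assumption**: Each $\phi_y:\mathbb R^K\to[0,M]$ is $\alpha$-Lipschitz. The assumptions of [28] imply this, with $\alpha$ the product of the Lipschitz constants of $\ell$ and $\sigma$.

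**Node Sampling**: The empirical error $R_{emp}$ is the mean loss of the trained model on $S=(z_1,\dots,z_m)$. We allow two sampling schemes.

- *I.i.d. sampling*, as in [28]. The risk $R$ is the expected loss on a fresh sample.
- *Transductive sampling*. Labels are fixed, $S$ consists of $m\le N/2$ uniformly random distinct nodes, and $R$ is the mean loss on the other nodes.

In both cases let $\Sigma=\mathbf E[aa^\top]$ for a single sample.

**Training**: SGD performs
$$\Theta_t=\Theta_{t-1}-\eta_t\,a_{i_t}q_t^\top,\qquad q_t=\nabla\phi_{y_{i_t}}(\Theta_{t-1}^\top a_{i_t}),\qquad t=1,\dots,T .$$
Where the gradient does not exist, $q_t$ may be any measurable choice of norm at most $\alpha$. The initialization $\Theta_0$ and the indices $i_t$ are independent of $S$. The steps $\eta_t>0$ are fixed in advance, and $\eta$ is their average. Put
$$\kappa=\frac{\alpha^2\eta T}{M},\qquad \tau=\kappa\lambda^2,\qquad n=\min\{m,T\}.$$

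### 3.2 Main Results

**Theorem 1 (GCNN Log-Determinant Bound).** *Under either sampling scheme and for any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R-R_{emp}\le 11M\sqrt{\frac{K\big(\log\det(I+11\kappa\Sigma)+\log(2/\delta)\big)}{m}} .$$
*The same bound holds for $\mathbf E_{\rm SGD}[R-R_{emp}]$ with probability at least $1-\delta$ over $S$.*

**Remarks**: For normalized features $\operatorname{tr}\Sigma\le\lambda^2$ (Section 4). Then
$$\log\det(I+11\kappa\Sigma)\le D\log(1+11\tau/D)\le 11\tau .$$
In the setting of [28], the gap is therefore
$$O\Big(\alpha\lambda\sqrt{M\eta T/m}+M\sqrt{\log(2/\delta)/m}\Big).$$
For fixed $D$, the bound grows only as $\sqrt{\log\tau}$.

The next two theorems take $K=1$, $\Theta_0=0$, a constant step size, and independent uniform indices $i_t$. An *instance* consists of a graph, a filter of norm at most $\lambda$, features in the unit ball of $\mathbb R^D$, labels, and an activation and loss obeying the standing assumption. Nodes are sampled uniformly and independently. Let $\mathcal G$ be the supremum of $\mathbf E[R-R_{emp}]$ over instances.

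**Theorem 2 (Exact Order of the Gap).** *For all $\alpha,M,\lambda,\eta>0$ and all integers $D,T,m\ge1$,*
$$c\,\mathcal R\le\mathcal G\le 28\,\mathcal R,\qquad\text{where}\quad \mathcal R=\frac Mm\min\Big\{\tau\sqrt n,\ \sqrt{nD\log(1+\tau/D)},\ n\Big\}.$$
*The lower bound holds even if the activation and loss are required to have Lipschitz derivatives.*

The instances in Theorem 2 may have very large curvature. The next result controls it.

**Theorem 3 (Lower Bound with Bounded Curvature).** *Let $\tau_*=\min\{\tau,n\}$, and suppose $D\ge\tau_*\ge C\log(en)$. There is an instance with a nondecreasing activation and the loss $M|f-y|$, in which $\phi_y'$ is $(4\alpha^2/M)$-Lipschitz and*
$$\mathbf E[R-R_{emp}]\ge \frac{cM}{m}\sqrt{\frac{\tau_*\,n}{\log(en/\tau_*)}} .$$

**Remarks**: Fix $\alpha$ and $M$, train for at least one epoch ($T\ge m$), and leave $D$ unrestricted. Then the worst-case expected gap tends to zero *if and only if* $\eta T\lambda^2=o(m)$, with or without the curvature bound. Some threshold on $\tau$ is needed in Theorem 3. With bounded curvature, stability gives an expected gap of at most $Me^{O(\tau)}/m$, which is the better estimate when $T\ge m$ and $1\le\tau\ll\log m$.

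**Proof Strategy**:

1. **Upper bounds.** We place the weights in an ellipsoid that is symmetric in the training sample and a ghost sample. We bound its complexity by a random determinant, and then average that determinant.
2. **Lower bounds.** A learner that detects $d$ biases of size $\sqrt{d/n}$ must overfit by order $\sqrt{dn}/m$. We build GCNNs that detect many such biases within their step budget.

### 3.3 Preliminaries

Below, $\epsilon_i$ are independent uniform signs and $\boldsymbol\epsilon_i\in\{\pm1\}^K$ are independent uniform sign vectors. We use three known inequalities.

**Bounded Differences** [6]: Suppose that flipping one sign changes $F(\epsilon_1,\dots,\epsilon_m)$ by at most $2M/m$. Then $\mathbf Ee^{t(F-\mathbf EF)}\le e^{t^2M^2/(2m)}$ for all $t$. Hence, for one such function and for a finite family of them,
$$\mathbf P(F-\mathbf EF>x)\le e^{-mx^2/(2M^2)},\qquad \mathbf E\max_{j\le k}F_j\le\max_{j\le k}\mathbf EF_j+M\sqrt{\frac{2\log k}{m}} .\tag{1}$$

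**Vector Contraction** [22]: If each $\phi_i:\mathbb R^K\to\mathbb R$ is $\alpha$-Lipschitz and each $\psi_i$ maps a common index set to $\mathbb R^K$, then
$$\mathbf E\sup_U\sum_i\epsilon_i\phi_i(\psi_i(U))\le\sqrt2\,\alpha\,\mathbf E\sup_U\sum_i\langle\boldsymbol\epsilon_i,\psi_i(U)\rangle .\tag{2}$$

**Kolmogorov's Inequality** [10]: For independent centered variables with total variance $v$, the probability that some partial sum exceeds $x$ in absolute value is at most $v/x^2$.

### 3.4 Upper Bounds for GCNN Models

Condition on $\Theta_0$ and the index sequence. Draw a ghost sample $S'=(z'_1,\dots,z'_m)$. Under i.i.d. sampling it is an independent copy of $S$. Under transductive sampling it consists of $m$ uniformly random distinct nodes outside $S$. Define
$$w_i=\frac1{\eta T}\sum_{t:\,i_t=i}\eta_t,\qquad H=\sum_{i=1}^m\Big(w_i+\frac1m\Big)\big(a_ia_i^\top+a_i'a_i'^\top\big).$$
The $w_i$ are now deterministic and sum to one, so $\mathbf EH=4\Sigma$.

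**Proof Part I (Locating the Weights)**:

**Lemma 1 (SGD Ellipsoid).** *The final weights $\Theta_T$ lie in*
$$\mathcal E=\{\Theta_0+\alpha\eta T\,H^{1/2}U:\ \|U\|_F\le1\}.$$

**Proof**: For every $V\in\mathbb R^{D\times K}$, the bound $\|q_t\|\le\alpha$ and Cauchy–Schwarz give
$$\langle\Theta_T-\Theta_0,V\rangle\le\alpha\eta T\sum_iw_i\|V^\top a_i\|\le\alpha\eta T\Big(\sum_iw_i\|V^\top a_i\|^2\Big)^{1/2}\le\alpha\eta T\,\|H^{1/2}V\|_F .$$
The right side is the support function of the closed convex set $\mathcal E-\Theta_0$. ∎

Set
$$\Delta_i(\Theta)=\phi_{y_i'}(\Theta^\top a_i')-\phi_{y_i}(\Theta^\top a_i),\qquad F=\sup_{\Theta\in\mathcal E}\frac1m\sum_i\epsilon_i\Delta_i(\Theta).$$
In both schemes, $R-R_{emp}=\mathbf E[\frac1m\sum_i\Delta_i(\Theta_T)\mid S]$. Exchanging $z_i$ and $z_i'$ preserves $\mathcal E$ and the joint law of $(S,S')$, and it negates $\Delta_i$. By Jensen's inequality and Lemma 1, every convex nondecreasing $\Psi$ therefore satisfies
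$$\mathbf E\,\Psi(R-R_{emp})\le\mathbf E\,\Psi(F).\tag{3}$$

**Proof Part II (Complexity of the Ellipsoid)**: Let $s_1,\dots,s_D$ be the eigenvalues of $\kappa H$, and put $Q=\sum_j\log(1+s_j^2)$.

**Lemma 2 (Ellipsoid Complexity Bound).** *For fixed $S$ and $S'$, we have $\mathbf E_\epsilon F\le7M\sqrt{KQ/m}$.*

**Proof**: Choose coordinates in which $H$ is diagonal, and write $U_j$ for row $j$ of $U$. Let $J=\{j:s_j>1\}$.

On matrices supported on the rows in $J$, use the norm $\|U\|_s^2=\sum_{j\in J}s_j^2\|U_j\|^2$, which dominates the Frobenius norm. In the Frobenius unit ball of this space, take a maximal set $\mathcal N$ with pairwise $\|\cdot\|_s$-distances greater than $1$. The $\|\cdot\|_s$-balls of radius $1/2$ about its points are disjoint and lie in the Frobenius ball of radius $3/2$. Comparing volumes and using $3s\le(1+s^2)^2$, we get
$$|\mathcal N|\le\prod_{j\in J}(3s_j)^K\le e^{2KQ}.$$
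By maximality, the whole unit ball is covered by the cells
$$\mathcal U_V=\Big\{U:\ \|U\|_F\le1,\ \sum_j\max\{1,s_j\}^2\,\|U_j-V_j\|^2\le2\Big\},\qquad V\in\mathcal N .$$
Let $F_V$ be the supremum defining $F$, restricted to $U\in\mathcal U_V$. Since $|\Delta_i|\le M$, inequality (1) gives
$$\mathbf E_\epsilon F\le\max_V\mathbf E_\epsilon F_V+2M\sqrt{KQ/m}.$$

Bound $F_V$ by a supremum involving $S$ plus a supremum involving $S'$. For the first, let $Y=\sum_ia_i\boldsymbol\epsilon_i^\top$. Since $\sum_ia_ia_i^\top\preceq mH$, we have $\mathbf E\|Y_j\|^2\le Kms_j/\kappa$. Apply (2) and subtract the value at $U=V$, which has mean zero. By Cauchy–Schwarz and Jensen, the expected supremum is at most
$$\frac{\sqrt2M\kappa}{m}\,\mathbf E\sup_{U\in\mathcal U_V}\langle U-V,H^{1/2}Y\rangle\le\frac{2M\kappa}m\Big(\sum_j\frac{(s_j/\kappa)\,\mathbf E\|Y_j\|^2}{\max\{1,s_j\}^2}\Big)^{1/2}\le2M\Big(\frac Km\sum_j\min\{1,s_j^2\}\Big)^{1/2}.$$
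As $\min\{1,s^2\}\le\frac32\log(1+s^2)$, this is at most $\frac52M\sqrt{KQ/m}$. The same holds for $S'$, and $2+\frac52+\frac52=7$. ∎

**Proof Part III (Averaging over the Nodes)**: The following lemma is proved in the Appendix.

**Lemma 3 (Expected Determinant Bound).** *Under either sampling scheme, $\mathbf E\det(I+\kappa H)\le\det(I+11\kappa\Sigma)$.*

**Proof of Theorem 1**: Take $\Psi(x)=\exp\big(mx_+^2/(102KM^2)\big)$, and write $\bar F=\mathbf E_\epsilon F\ge0$. By Cauchy–Schwarz,
$$\frac{F_+^2}{102K}\le\frac{\bar F^2}{98K}+\frac{(F-\bar F)_+^2}{4}.$$
Lemma 2 gives
$$\frac{m\bar F^2}{98KM^2}\le \frac Q2\le\log\det(I+\kappa H).$$
Integrating the tail bound in (1) gives $\mathbf E_\epsilon\exp\big(m(F-\bar F)_+^2/(4M^2)\big)\le2$. Thus (3) and Lemma 3 yield
$$\mathbf E\,\Psi(R-R_{emp})\le2\det(I+11\kappa\Sigma).$$
Remove the conditioning and apply Markov's inequality to obtain the first claim. For the second, use $\Psi(\mathbf E_{\rm SGD}[\,\cdot\,])\le\mathbf E_{\rm SGD}\Psi(\cdot)$ before applying Markov's inequality. ∎

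**Proof of the upper bound in Theorem 2**: Condition on the indices, and let $k\le n$ be the number of distinct ones. An unvisited sample is independent of $\Theta_T$, so it contributes zero to the expected gap. Apply (3) and Lemma 2 to the $k$ visited samples, with $\Psi(x)=x$. This gives
$$\mathbf E[R-R_{emp}]\le\frac Mm\min\big\{k,\ 7\sqrt k\,\mathbf E\sqrt Q\big\}.$$
Here $\operatorname{tr}\Sigma=\|g(L)X\|_F^2/N\le\lambda^2$, so $\mathbf E\sum_js_j\le4\tau$. Also $\sqrt Q\le\sum_js_j$ and $Q\le2D\log(1+\sum_js_j/D)$. By Jensen's inequality,
$$\mathbf E\sqrt Q\le\min\Big\{4\tau,\ \sqrt{8D\log(1+\tau/D)}\Big\},$$
and the bound follows. ∎

### 3.5 Lower Bounds for GCNN Models

**Reduction to Unit Scale**: Take a perfect matching with the filter $\frac\lambda2(A+I)$, which has norm $\lambda$. Give the two ends of each edge the same feature and label, so that $a_v=\lambda x_v$. Uniform node sampling then realizes any finitely supported distribution with rational probabilities. The expected gap is a polynomial in these probabilities, so we may allow real probabilities at an arbitrarily small cost.

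Given $1$-Lipschitz functions $\varphi_y:\mathbb R\to[0,1]$, set $\phi_y(s)=M\varphi_y(\alpha s/M)$ and $u=\alpha\lambda\Theta/M$. SGD becomes
$$u\leftarrow u-\gamma\,\varphi_y'(\langle u,x\rangle)\,x,\qquad\gamma=\tau/T,$$
and the gap is $M$ times the gap for $\varphi$. We work in these units. Using a smaller $\alpha$ is always allowed, so we may decrease $\tau$ freely.

**Proof Part I (Detection Forces Overfitting)**: Fix $B=2^{13}$ and $c_0=(2304B)^{-2}$. For an integer $1\le d\le c_0n$, put
$$b_0=96\sqrt{d/n}\le\frac1{24B},\qquad r=\frac{8T}{\sqrt{dn}} .$$
A sample will be determined by a *group* $h\in[d]$ and a sign $\xi$. The group has law $p$, and in group $h$ the sign has mean $b_h$.

We choose this distribution at random. The vector $p$ is Dirichlet$(B,\dots,B)$. Independently, the $b_h$ are i.i.d. on $[-b_0,b_0]$ with density proportional to $1/(1-b^2)$.

Let $W_h(t)$ be the sum of the signs that SGD draws from group $h$ in its first $t$ steps. Let $Z_J(t)$ be the number of those $t$ steps whose group lies in $J$. The next lemma is proved in the Appendix.

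**Lemma 4 (Typical Run).** *Fix a group $h$, a sign $s$ and a nonempty $J\subseteq[d]$, and let $\pi=|J|/d$. Given $b_h=sb_0$, with probability at least $3/4$,*
$$sW_h(t)\ge r(6t/T-1)\quad\text{and}\quad|Z_J(t)-t\pi|\le T\pi/8\qquad\text{for all }0\le t\le T .$$

For a learner with losses in $[0,1]$, define
$$\omega_h=\tfrac12\big[\text{loss at }(h,-1)-\text{loss at }(h,+1)\big],$$
where the losses are those of the trained model.

**Lemma 5 (Fingerprinting Bound).** *Suppose $s\,\mathbf E[\omega_h\mid b_h=sb_0]\ge1/8$ for all $h$ and $s=\pm1$. Then for some $(p,b)$ the expected gap is at least $\sqrt{dn}/(2304\,m)$.*

**Proof**: Let $\Gamma_h\in[0,1]$ be the population loss within group $h$. Let $m_h$ be the number of training samples in that group. The loss at $(h,\xi)$ equals $\Gamma_h-(\xi-b_h)\omega_h$, so
$$R-R_{emp}=\sum_h\Big(p_h-\frac{m_h}m\Big)\Gamma_h+\frac1m\sum_h\omega_h\sum_{i:\,h_i=h}(\xi_i-b_h).$$

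Condition on $S$, $b$ and the indices. This fixes every $\Gamma_h$, and $p_h$ has conditional mean $(B+m_h)/(Bd+m)$. The first sum thus has conditional mean
$$\frac{Bd}{Bd+m}\sum_h\Big(\frac1d-\frac{m_h}m\Big)\Gamma_h\ge-\frac{Bd}m .$$

Next let $\mu_h(b)=\mathbf E[\omega_h\mid b_h=b]$. Differentiating the likelihood $\prod_{i:h_i=h}(1+b\xi_i)/2$ gives
$$\mathbf E\Big[\omega_h\sum_{i:\,h_i=h}(\xi_i-b)\ \Big|\ b_h=b\Big]=(1-b^2)\,\mu_h'(b).$$
The normalizing constant of the density of $b_h$ is at most $3b_0$. So the average of the right side over $b_h$ is at least
$$\frac{\mu_h(b_0)-\mu_h(-b_0)}{3b_0}\ge\frac1{12b_0}.$$
Averaged over $(p,b)$, the expected gap is therefore at least
$$\frac dm\Big(\frac1{12b_0}-B\Big)\ge\frac d{24b_0m}=\frac{\sqrt{dn}}{2304\,m}.\qquad∎$$

**Proof Part II (Unrestricted Curvature)**: We first show that a small change in the loss makes SGD follow any sufficiently slow plan.

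**Lemma 6 (Steering SGD).** *Let $\mathcal Y$ be finite. For $y\in\mathcal Y$, let $\bar\varphi_y:\mathbb R\to[\frac14,\frac34]$ have a Lipschitz derivative with $|\bar\varphi_y'|\le\frac14$. Let $P$ assign a real number to each word over $\mathcal Y$ of length at most $T$, with $P(\emptyset)=0$ and $|P(wy)-P(w)|\le\gamma/4$.*

*For every $\varepsilon>0$ there are $1$-Lipschitz functions $\varphi_y:\mathbb R\to[0,1]$, with Lipschitz derivatives and $|\varphi_y-\bar\varphi_y|\le\varepsilon$, with the following property. Starting at $0$ and applying $u\leftarrow u-\gamma\varphi_y'(u)$ along any such word $w$ ends within $\varepsilon$ of $P(w)$.*

**Proof**: Perturb $P$ by at most $\min\{\varepsilon,\gamma/8\}$ to an injective map $\tilde P$ with $\tilde P(\emptyset)=0$. It suffices to arrange that
$$\varphi_y'(\tilde P(w))=\big(\tilde P(w)-\tilde P(wy)\big)/\gamma$$
for every $y$ and every word $w$ shorter than $T$. This slope has absolute value at most $1/2$. It therefore equals $\bar\varphi_y'(\tilde P(w))+e_{w,y}$ with $|e_{w,y}|\le3/4$.

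The bump $\vartheta(x)=x(1-x^2)_+^2$ has a Lipschitz derivative, with $\vartheta'(0)=1$ and $|\vartheta|,|\vartheta'|\le1$. Set
$$\varphi_y(u)=\bar\varphi_y(u)+\sum_we_{w,y}\,\varepsilon'\,\vartheta\big((u-\tilde P(w))/\varepsilon'\big).$$
For small enough $\varepsilon'\le\min\{\varepsilon,1/4\}$ the bumps have disjoint supports, and all the requirements hold. ∎

**Proof of the lower bound in Theorem 2**: *Case 1: $\tau\ge64$ and $n\ge1/c_0$.* Define the positive integers
$$D'=\min\{D,\lfloor\tau/64\rfloor,\lfloor c_0n\rfloor\},\qquad k=\min\Big\{\Big\lfloor\log_2\frac{\tau}{32D'}\Big\rfloor,\Big\lfloor\frac{c_0n}{D'}\Big\rfloor\Big\},\qquad d=kD'\le c_0n .$$
We claim that
$$d\ge c\min\{D\log(1+\tau/D),\ n\}.\tag{4}$$
If either minimum is attained by its term involving $n$, then $d\ge c_0n/2$. If $D'=\lfloor\tau/64\rfloor$, then $d\ge\tau/128\ge D\log(1+\tau/D)/128$. Otherwise $D'=D\le\tau/64$ and $k=\lfloor\log_2(\tau/(32D))\rfloor\ge c\log(1+\tau/D)$. This proves (4).

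The groups are the pairs $(j,l)\in[D']\times[k]$. The sample $((j,l),\xi)$ has the basis vector $e_j$ as its feature and $(l,\xi)$ as its label. The activation is the identity.

Assign the $2^k$ sign vectors in $\{\pm1\}^k$ to the sites $4,8,\dots,4\cdot2^k$. Choose $1$-Lipschitz functions $f_1,\dots,f_k:\mathbb R\to[-1,1]$ with Lipschitz derivatives, such that $(f_1,\dots,f_k)$ equals the assigned vector at each site. Cosine interpolation between consecutive sites does this. Put
$$\bar\varphi_{(l,\xi)}=\tfrac12-\tfrac14\,\xi f_l .$$

The plan $P$ waits at $0$ for the first $q=\lceil T/(3D')\rceil$ letters. For each $l$, it then takes the majority sign among those letters of the form $(l,\cdot)$, breaking ties arbitrarily. It moves at speed $\gamma/4$ to the site of the resulting sign vector and stops there.

Each coordinate $u_j$ is driven only by the labels of samples with feature $e_j$. By Lemma 6 with $\varepsilon\to0$, it suffices to bound the gap of the ideal learner that follows $P$ in each coordinate and has losses $\bar\varphi$. For this learner, $\omega_{(j,l)}=f_l(u_j)/4$.

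Apply Lemma 4 with $h=(j,l)$ and $J=\{j\}\times[k]$. On its event, two things hold.

- Coordinate $j$ has at most $7T/(24D')<q$ visits by time $T/6$. The vote thus takes place after time $T/6$, when $sW_h>0$.
- Coordinate $j$ has at least $7T/(8D')\ge q+T/(2D')$ visits in all, because $T/D'\ge24$. After the vote it can travel a distance $\tau/(8D')\ge4\cdot2^k$, so it reaches its site.

Hence $s\omega_h=1/4$ with probability at least $3/4$, and $s\omega_h\ge-1/4$ always. Lemma 5 and (4) give the bound.

*Case 2: $\tau<64$ and $n\ge1/c_0$.* Use the smaller loss bound $M\tau/64$ in place of $M$. This changes $\tau$ to $64$, and Case 1 gives $\mathcal G\ge cM\tau\sqrt n/m$.

*Case 3: $n<1/c_0$.* It suffices to show $\mathcal G\ge cM\min\{\tau,1\}/m$, so we may assume $\tau\le1$. Use the feature $e_1$, uniform labels $\xi=\pm1$, and $\varphi_\xi=\frac12-\frac14\xi f$. Here $f:\mathbb R\to[-1,1]$ is $1$-Lipschitz, has a Lipschitz derivative, and is the identity on $[-\frac14,\frac14]$. The iterate stays in that interval and ends at $\frac\gamma4\sum_t\xi_{i_t}$. At unit scale, the expected gap is
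$$\frac{\gamma T}{16}\,\mathbf E\Big(\frac1m\sum_i\xi_i\Big)^2=\frac{\tau}{16m}.\qquad∎$$

**Proof Part III (Bounded Curvature)**: For $0<\rho\le1/8$, define an activation $\sigma_\rho$ with $\sigma_\rho(-\infty)=0$ as follows. Its derivative interpolates linearly between the points
$$(-\rho-\tfrac18,\,0),\quad(-\rho,\,\tfrac12),\quad(\rho,\,\tfrac12),\quad(\rho+\tfrac18,\,1),\quad(\tfrac34,\,1),\quad(1,\,0),$$
and vanishes elsewhere. Then $\sigma_\rho$ is nondecreasing and $1$-Lipschitz, takes values in $[0,1]$, and has a $4$-Lipschitz derivative. Also $\sigma_\rho(-\frac14)=0$ and $\sigma_\rho(\frac34)=\frac34$.

Give the sample $(h,\xi)$ the feature $\xi e_h$ and the label $1$. Its absolute loss is $1-\sigma_\rho(\xi u_h)$. A single coordinate evolves by
$$u(t)=u(t-1)+\gamma\zeta_t\,\sigma_\rho'\big(\zeta_tu(t-1)\big),\qquad u(0)=0 .$$
Here $\zeta_t$ is the drawn sign if step $t$ visits that coordinate, and is $0$ otherwise. Negating all the $\zeta_t$ negates the trajectory. Write $W(t)=\zeta_1+\dots+\zeta_t$, and call a visit *late* if $t>\lceil T/2\rceil$.

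**Lemma 7 (Amplification of a Small Bias).** *Let $\gamma\le1/4$, and let $r>0$ satisfy $\rho=\gamma r/2\le1/8$. Suppose that $W(t)\ge r(6t/T-1)$ for all $t$, and that there are at least $2\log(1/\rho)/\gamma$ late visits. Then $u(T)\ge3/4$.*

**Proof**: Once $u\ge3/4$, it never decreases, since $\sigma'_\rho(-u)=0$. So suppose that $u(t)<3/4$ for all $t$. For $u\in[-\rho,3/4]$ and $\zeta\in\{0,\pm1\}$,
$$\zeta\sigma_\rho'(\zeta u)=\tfrac12\big(\zeta+|\zeta|\chi(u)\big),\qquad\chi(u)=\min\{1,\ 8(u-\rho)_+\}.$$
Put $x(t)=\rho+u(t)-\gamma W(t)/2$, so that $x(0)=\rho$. If $x(t-1)\ge\rho$, then $u(t-1)\ge\gamma W(t-1)/2\ge-\rho$, and hence
$$x(t)=x(t-1)+\tfrac\gamma2|\zeta_t|\,\chi(u(t-1))\ge x(t-1).$$
By induction this holds at every step.

For $t\ge T/2$ we have $\gamma W(t)/2\ge2\rho$, so $x(t)\le u(t)-\rho<3/4$. Each late visit therefore either adds $\gamma/2$ to $x$ or multiplies $x$ by at least $1+4\gamma\ge e^{2\gamma}$. The number of late visits is then less than
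$$\frac3{2\gamma}+\frac{\log(1/\rho)}{2\gamma}<\frac{2\log(1/\rho)}\gamma,$$
a contradiction. ∎

**Proof of Theorem 3**: Take $C=5/c_0$ and decrease $\tau$ to $c_0\tau_*$. Put $\Lambda=\log(n/\tau)\ge1$, so that $\tau\ge5\log(en)\ge5\Lambda$. Let $d=\lfloor\tau/(5\Lambda)\rfloor$. Then
$$\frac{\tau}{10\Lambda}\le d\le\tau\le\min\{D,c_0n\}.$$
With $r$ from Part I, set $\rho=\gamma r/2=4\tau/\sqrt{dn}$. We have $\gamma\le c_0$ and
$$\sqrt{\tau/n}\le\rho\le4\sqrt{10\Lambda\tau/n}\le4\sqrt{10c_0\log(1/c_0)}\le\tfrac18 .$$

On the event of Lemma 4 with $J=\{h\}$, the number of late visits to $h$ is at least
$$\frac{\lfloor T/2\rfloor-T/4}d\ge\frac T{5d}\ge\frac\Lambda\gamma\ge\frac{2\log(1/\rho)}\gamma .$$
Lemma 7 then gives $su_h\ge3/4$. Since $\omega_h=\frac12(\sigma_\rho(u_h)-\sigma_\rho(-u_h))$,
$$s\,\mathbf E[\omega_h\mid b_h=sb_0]\ge\tfrac34\cdot\tfrac38-\tfrac14\cdot\tfrac12>\tfrac18 .$$
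By Lemma 5, the gap is at least $cM\sqrt{\tau n/\Lambda}/m$. Finally, $\tau=c_0\tau_*$ and $\Lambda\le\log(1/c_0)\log(en/\tau_*)$. ∎

## 4 Revisiting Graph Filters and Stability

**Feature Normalization**: Two conventions occur in [28]. Its experiments use $\|x_v\|\le1$, which gives $\operatorname{tr}\Sigma\le\lambda^2$ for uniform nodes, as shown above. Its proof normalizes each neighborhood, so that $\sum_{u:\,g(L)_{vu}\ne0}\|x_u\|^2\le1$. Cauchy–Schwarz then gives
$$\|a_v\|^2\le\sum_ug(L)_{vu}^2\le\lambda^2,\tag{5}$$
so $\operatorname{tr}\Sigma\le\lambda^2$ for any node distribution. Our lower bounds meet this second convention after the features are divided by $\sqrt2$, which changes only the constants.

In the next three paragraphs, $\alpha$, $M$, $K$ and $\delta$ are fixed and nodes are sampled uniformly.

**Unnormalized Graph Filters**: Let $g(L)=A+I$ on a simple graph of average degree $\bar d$. With normalized neighborhoods, (5) gives $\operatorname{tr}\Sigma\le1+\bar d$. The gap is then $O\big(\sqrt{(1+\eta T(1+\bar d))/m}\big)$. On a star, for example, $\bar d<2$ although $\lambda=1+\sqrt{N-1}$. If only $\|x_v\|\le1$ is assumed, we still have $\lambda\le N$, so the bound tends to zero whenever $D\log(1+\eta TN^2)=o(m)$.

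**Normalized Graph Filters**: For $g(L)=D_G^{-1/2}AD_G^{-1/2}+I$ we have $\lambda\le2$. The bound tends to zero throughout $\eta T=o(m)$. For bounded step sizes, the bound of [28] requires $\eta T=O(\log m)$, and the norm-ball bound requires $\eta T=o(\sqrt m)$.

**Random Walk Graph Filters**: The filter $D_G^{-1}A+I$ has bounded eigenvalues, but on a star its largest *singular* value is at least $\sqrt{N-1}$. A bound in terms of $\lambda$ is then weak. However, the rows of this filter are nonnegative and sum to $2$. So $\|x_v\|\le1$ implies $\operatorname{tr}\Sigma\le4$, and Theorem 1 gives the same guarantee as for the symmetric normalization.

**Generalization without Uniform Stability**: A smooth GCNN can generalize well while one replaced sample changes its loss by a constant.

Work at unit scale with $D=1$ and the activation $\sigma_\rho$. Take an odd $m\ge21$, and set $T=360m^2$, $\tau=4\log m$ and $r=T/(6m)$. Then $\rho=\gamma r/2=\tau/(12m)$ lies in $[1/m,1/8]$. There are $T/2\ge2\log(1/\rho)/\gamma$ late visits.

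Suppose the signs in $S$ sum to $1$. By Kolmogorov's inequality, $W(t)\ge t/m-r$ for all $t$ with probability at least $1-T/r^2=0.9$. On this event Lemma 7 gives $u(T)\ge3/4$. Flipping one positive sign in $S$ reflects the law of the trajectory. The expected loss at $\xi=+1$ therefore moves from at most $0.325$ to at least $0.9$.

Thus the uniform stability constant does not tend to zero. Theorem 1 nevertheless bounds the gap by $O(\sqrt{\log\log m/m})$.

## 5 Conclusion and Future Work

We have determined the order of the worst-case expected generalization gap of single-layer GCNNs trained by SGD. The exponential factor of [28] can be replaced by $\lambda\sqrt{\eta T}$, and more precisely by the square root of a log-determinant of the filtered feature covariance.

Two questions remain open. For bounded curvature, our upper and lower bounds differ by a factor $\sqrt{\log(en/\tau_*)}$, and we do not know which is sharp. Our results are also limited to one layer. In a deeper network the inputs to later layers change during training, so Lemma 1 needs a replacement.

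## Appendix

**Proof of Lemma 3**: Relabel the $2m$ sampled vectors so that $\kappa H=\sum_{i=1}^{2m}c_ia_ia_i^\top$. The weights $c_i\ge0$ are deterministic and sum to $4\kappa$. Expansion in principal minors [9] gives
$$\det(I+\kappa H)=\sum_{J\subseteq[2m]}\Big(\prod_{i\in J}c_i\Big)\det\operatorname{Gram}(a_i:i\in J).$$

Let $e_k(\Sigma)$ be the sum of the $k\times k$ principal minors of $\Sigma$. For $k$ i.i.d. vectors, the expected Gram determinant is $k!\,e_k(\Sigma)$ [8, 27]. Indeed, by Cauchy–Binet it is a sum of expected squared $k\times k$ minors. Expanding each square over pairs of permutations and using independence gives $k!$ times the corresponding principal minor of $\Sigma$.

A Gram determinant vanishes if a node is repeated. Sampling without replacement therefore multiplies its expectation by
$$\prod_{i=0}^{k-1}(1-i/N)^{-1}\le \frac{k^k}{k!}\le e^k,$$
where we used $k\le2m\le N$. Finally, $\sum_{|J|=k}\prod_{i\in J}c_i\le(4\kappa)^k/k!$. In both schemes,
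$$\mathbf E\det(I+\kappa H)\le\sum_k(4e\kappa)^ke_k(\Sigma)=\det(I+4e\kappa\Sigma)\le\det(I+11\kappa\Sigma).\qquad∎$$

**Proof of Lemma 4**: All probabilities are conditional on $b_h=sb_0$. Let $\zeta$ be a function of a sample, and let $\bar\zeta$ be its mean given $(p,b)$. Let $v=\mathbf E\zeta^2$, averaged also over $(p,b)$.

Apply Kolmogorov's inequality to the SGD draws given $S$. Apply Chebyshev's inequality to the sample mean of $\zeta$ given $(p,b)$. Together they give
$$\mathbf P\Big(\max_{t\le T}\Big|\sum_{t'\le t}\zeta(z_{i_{t'}})-t\bar\zeta\Big|>x\Big)\le\frac{4v\,(T+T^2/m)}{x^2}\le\frac{8vT^2}{nx^2}.$$
We use this twice.

- Let $\zeta$ be the sign times the indicator of group $h$, and let $x=r$. Then $v=1/d$, and the bound is $1/8$.
- Let $\zeta$ be the indicator of $J$, and let $x=T\pi/16$. Then $v=\pi$, and the bound is $2048/(n\pi)\le2048c_0\le1/32$.

The Dirichlet mass $p(J)$ has mean $\pi$ and variance $\pi(1-\pi)/(Bd+1)\le\pi^2/B$. Hence $|p(J)-\pi|\le\pi/16$, except with probability $256/B=1/32$. Applying the same estimate to $\{h\}$ gives $p_h\ge1/(2d)$, except with probability $1/32$.

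The four exceptional events have total probability at most $7/32<1/4$. Outside them, for every $t$, we have $|Z_J(t)-t\pi|\le T\pi/8$ and
$$sW_h(t)\ge\frac{tb_0}{2d}-r=r(6t/T-1).\qquad∎$$
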